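# Column Space Recovery on a Budget: Near-Optimal Active Sampling at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the column space of a noisy rank $r$ matrix with $N$ rows, when columns arrive one at a time and $k>r$ actively chosen entries of each are observed. Let $\nu$ be the noise variance divided by the variance of the weakest signal direction. We prove that accuracy $\epsilon$ requires, in the worst case, on the order of
$$t_*=\frac{Nr}{k-r}+\frac{N^2\nu}{(k-r)\epsilon^2}+\frac{N^3\nu^2}{(k-r)^2\epsilon^2}$$
columns. We give polynomial time algorithms that attain $t_*$ up to logarithmic factors for every $\epsilon$ when $k\ge(1+c)r$. They attain it up to a constant factor for every $k\ge r+1$ when $\epsilon$ is small. In contrast to the theorems of Kim and Bayati, our bounds allow any noise level and do not involve the condition number.

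## 1 Introduction

A survey can put only a few questions to each respondent, and a hospital can run only a few tests on each patient. The resulting data matrix has a fixed set of rows, a growing number of columns, and a limit on the number of observations in each column. If the matrix is close to rank $r$, its column space describes how the questions or tests depend on one another.

Kim and Bayati [1] proved that alternating minimization recovers this space from $k\ge r+1$ actively sampled entries per column. Their guarantees require small noise and grow with the sixth power of the condition number. They come without a lower bound, so the number of columns that the problem really needs was left open.

In this work we prove the lower bound $t_*$ for all algorithms and give two algorithms that approach it. The first is within a factor $(k/(k-r))^4$ of $t_*$, up to logarithms, for all values of the parameters. The second removes that factor and the logarithms from the terms that depend on $\epsilon$. The budget therefore matters through the surplus $k-r$.

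### 1.1 Related Works

The closest work is [1], with which we compare in Section 4.1. Other results fall into three groups.

The first group samples entries at random and estimates the covariance matrix [2, 3, 4, 5, 6]. These methods can work even when $k\le r$. However, their error bounds do not vanish with the noise, and the sharper ones depend on the incoherence and conditioning of the signal.

The second group samples adaptively but has more access to the data. Krishnamurthy and Singh [7] observe some columns in full. Bhargava, Ganti and Nowak [8] query entries of a positive semidefinite matrix directly. Saad-Falcon, Ancelin and Romberg [9] estimate one eigenvector from two arbitrary linear measurements per sample, and prove matching bounds that are quadratic in $N$. The third term of $t_*$ shows that, with entries only, a cubic term is unavoidable at constant noise level.

The third group supplies our tools. Recovering a subspace as the common kernel of local linear relations goes back to Pimentel-Alarcón, Boston and Nowak [10], with a perturbation bound for a given pattern in [11]. We choose the pattern by volume sampling [12, 13]. Our initialization adapts local search for determinants, including the idea of retaining discarded rows [14], and the determinant potential familiar from linear bandits [15]. Part of our lower bound uses the stress matrices of Singer and Cucuringu [16].

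### 1.2 Organization

Section 2 gives the model, Section 3 the algorithms and Section 4 the theorems. Section 5 outlines the arguments and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Background

**Notation.** We write $X_S$ for the rows of $X$ indexed by $S\subset[N]$, $x_i^T$ for row $i$, $X^+$ for the pseudoinverse, and $\|\cdot\|$ for the operator norm. Operators on $\mathbb R^S$ are extended by zero to larger index sets. For orthonormal $U,V\in\mathbb R^{N\times r}$, let $\sin\theta(U,V)=\|(I-VV^T)U\|$. Throughout, $r<k\le N$ and, as in [1], $r\le N/2$.

### 2.1 Assumptions

**Assumption 2.1 (Signal and noise).** The columns are $y_m=Xw_m+z_m$, with $X\in\mathbb R^{N\times r}$ and $z_m\sim\mathcal N(0,\sigma_Z^2I)$. All the $w_m$ and $z_m$ are independent. We know $r$ and bounds $\sigma\ge\sigma_Z$ and $0<\lambda\le\sigma_r(X)^2$.

**Assumption 2.2 (Sub-Gaussian weights).** For a known constant $K$ and all unit vectors $g$, we have $\|\langle w_m,g\rangle\|_{\psi_2}\le K$ and $\mathbb E\langle w_m,g\rangle^2\ge1$.

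The $w_m$ need not be identically distributed. The second moment bound takes the place of the singular value growth assumption of [1]. We assume no incoherence, no upper bound on $\sigma_1(X)$, and no relation between $\sigma$ and $\lambda$.

An algorithm chooses at most $k$ rows of each column, using the earlier columns and its own randomness. Its target is an orthonormal basis $U$ of the column space of $X$. For $\epsilon,\delta\in(0,1/2]$, put
$$h=k-r,\qquad p=\frac hN,\qquad \rho=\frac kh,\qquad \xi=\frac{\sigma^2}{\lambda p},\qquad \ell=\log\frac N\delta .$$
With $\nu=\sigma^2/\lambda$, this gives
$$t_*=\frac{Nr}{h}+\frac{N(\xi+\xi^2)}{\epsilon^2}.$$
The letters $C$ and $c$ denote large and small positive constants that depend only on $K$.

## 3 Algorithms

To *query* a set $S$ is to observe the rows $S$ of the next $n$ columns. A query returns their second moment matrix $\hat\Sigma$, its top $r$ eigenvectors $\hat U$, and the projector $\hat P=I_S-\hat U\hat U^T$. The query lengths have the form
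$$n(\mu,\zeta)=\left\lceil C_0\left(r+\ell+\frac{k\ell}{\zeta^2}\Big(\frac{\sigma^2}{\mu}+\frac{\sigma^4}{\mu^2}\Big)\right)\right\rceil .$$

Let $b=\lfloor h/4\rfloor$ and $m=\max(b,1)$, so that $m\ge h/7$. With $C_1$ from Lemma A.1, let $\varrho=4C_1^2\rho$ and $\Lambda_0=eC_1^2\varrho$. Each algorithm fixes a level $\Lambda$ and sets
$$\beta=C\Lambda\ell,\qquad \tau=\frac{\lambda p}{2\beta},\qquad M_A=X_A^TX_A+\tau I .$$
A set $A$ is an *anchor of level* $\Lambda$ if $r\le|A|\le r+2b$ and $x_i^TM_A^{-1}x_i\le\Lambda$ for all $i\in[N]$.

**Algorithm 1.** Set $\Lambda=\Lambda_0$. Run SEARCH to obtain $A$, and return GLUE$(A,\,c\min(\epsilon,\beta^{-1/2}))$.

**Algorithm 2.** Set $\Lambda=C(k\ell)^{10}$.

1. Run SEARCH for at most $\lceil C\ell^2\rceil$ passes. Let $T$ be the rows that belonged to $A$ at some time in the last pass, padded to size $k$ if necessary.
2. Set $A\leftarrow$ COMPRESS$(T)$ and $V\leftarrow$ GLUE$(A,\,c\beta^{-1/2})$.
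3. Return REFINE$(V)$.

To describe SEARCH, define for $i\notin A$
$$v(i|A)=\frac{\det M_{A\cup i}}{\det M_A}=1+x_i^TM_A^{-1}x_i .$$
This equals $\tau^{-1}$ times the Schur complement $\Gamma_{ii}-\Gamma_{iA}\Gamma_{AA}^{-1}\Gamma_{Ai}$ of $\Gamma=XX^T+\tau I$. Given a query containing $A\cup i$, let $\hat v(i|A)$ be the same expression with $\hat\Gamma=\hat\Sigma-\lambda_{\min}(\hat\Sigma)I+\tau I$ in place of $\Gamma$.

**Subroutine 1: SEARCH.** Start with any $r+b$ rows $A$. A pass goes through $[N]$ in batches of at most $m$ rows. For each batch, query its union with $A$, padded to $k$ rows, with length $n(\tau,1/4)$. Then, for each row $i$ of the batch that is not in $A$:

1. If $\hat v(i|A)>eC_1\varrho$, add $i$ to $A$.
2. If now $|A|>r+2b$, *prune*: repeatedly delete the $j\in A$ that minimizes $\hat v(j|A\setminus j)$, until $|A|=r+b$.

Stop after a pass with no pruning.

**Subroutine 2: COMPRESS$(T)$.** Let $s=|T|$ and $Q=0\in\mathbb R^{T\times T}$.

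1. Let $E$ hold orthonormal eigenvectors for the $k$ smallest eigenvalues of $Q$. Choose $k$ rows $S\subset T$ with $\sigma_{\min}(E_S)\ge1/s$ (Fact C.3). Query $S$ with length $n(\tau,1/4)$.
2. If the $k$-th smallest eigenvalue of $Q$ is at most $s^{-4}$, set $Q\leftarrow Q+\hat P$ and go to step 1.
3. Otherwise let $V$ be an orthonormal basis of $\mathrm{col}(E)\cap\ker\hat P$. Return $r$ rows $A$ with $\sigma_{\min}(V_A)\ge1/s$.

**Subroutine 3: GLUE$(A,\zeta)$.**

1. Cut a random ordering of $[N]$ into $\lceil N/m\rceil$ batches $R_j$ of size $m$, the last two possibly overlapping. Let $A'=A\cup R_1$ if $b\ge1$, and $A'=A$ otherwise.
2. Query $A'$ and each $S_j=A'\cup R_j$ with length $n(\tau,\zeta)$. Call the top eigenvectors $\Phi$ and $\hat U_j$.
3. Let $B_j=\hat U_j(\Phi^T(\hat U_j)_{A'})^{-1}$. Form $\hat B\in\mathbb R^{N\times r}$ by taking row $i$ from the first $B_j$ with $i\in R_j$. Return an orthonormal basis of $\mathrm{col}(\hat B)$.

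**Subroutine 4: REFINE$(V)$.** Set
$$L=\left\lceil \frac Cp\big(\ell+r(r+\ell)\min(1,\xi)\big)\right\rceil,\qquad n=n\Big(\frac{\lambda p}{32r},c\sqrt\epsilon\Big)+\left\lceil\frac{C(N+\ell)(\xi+\xi^2)}{L\epsilon^2}\right\rceil .$$

1. Draw independent sets $S_1,\dots,S_L$ of size $k$, with probabilities proportional to $\det(V_S^TV_S)$. Keep those for which $H_j=(V_{S_j}^TV_{S_j})^{-1}$ has trace at most $2r/p$.
2. Reserve $n$ columns for each $j$, and query the kept sets to obtain $\hat P_j$.
3. Let $P_j$ project onto the vectors that are supported on $S_j$ and orthogonal to $V$. Return an orthonormal basis of the kernel of $\mathcal A=\sum_{j\text{ kept}}P_j\hat P_j$.

Every queried set has at most $k$ rows. An algorithm aborts if a step is undefined or if it would exceed the number of columns in its theorem. Both algorithms take time polynomial in $N$ and the number of columns, in real arithmetic with exact eigendecompositions.

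## 4 Theoretical Results

### 4.1 Active Sampling

**Theorem 4.1 (Active sampling, any accuracy).** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Algorithm 1 returns $\hat X$ with $\sin\theta(U,\hat X)\le\epsilon$. The number of columns it uses is at most*
$$C\rho\ell^4\left[\frac{Nr}h+N\Big(\rho+\frac1{\epsilon^2}\Big)(\rho\xi+\rho^2\xi^2)\right]\le C'\rho^4\ell^4\,t_* .$$

When $k\ge2r$ we have $\rho\le2$. For the smallest budget $k=r+1$ we have $\rho=r+1$. The next theorem removes this loss from the leading term.

**Theorem 4.2 (Active sampling, optimal leading term).** *Under the same assumptions, Algorithm 2 has the same guarantee. The number of columns it uses is at most*
$$C\left[\frac{(N+\ell)(\xi+\xi^2)}{\epsilon^2}+\ell^3\frac{Nr}h+(k\ell)^{34}N(\xi+\xi^2)\right].$$

The last two terms do not depend on $\epsilon$. We have not optimized the exponent 34.

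**Comparison with alternating minimization.** Take $\sigma=\sigma_Z$, $\lambda=\sigma_r(X)^2$ and $\kappa=\sigma_1(X)/\sigma_r(X)$, and ignore logarithms. However the budget is split as $k^{(1)}+k^{(2)}$, the parameter $q^{(1)}$ of [1] satisfies $q^{(1)}\le2h/(rN)$ and $q^{(1)}/k^{(1)}\le4/(\rho rN)$. Their noise assumption therefore forces $\rho\xi\lesssim1/(rh)$. In that range the bounds compare as follows.

| | Term without $\epsilon$ | Noise term |
|---|---|---|
| Kim and Bayati, at least | $\kappa^6r^2(N/k)^2\cdot Nr/h$ | $\kappa^4r^3\rho\cdot N\xi/\epsilon^2$ |
| Theorem 4.1 | $\rho\cdot Nr/h$ | $\rho^2\cdot N\xi/\epsilon^2$ |

Since $\rho\le r+1$, both terms improve for every budget. The noise term of [1] comes from their theorem for large $\sigma_Z/\epsilon$. In their other regime, $\nu/\epsilon^2\le\kappa^2r/k^{(1)}$, and our noise term is at most a constant times the size of one of their blocks. Theorem 4.2 lowers the noise term further, to $N\xi/\epsilon^2$. At higher noise levels the theorems of [1] do not apply.

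### 4.2 Lower Bound

**Theorem 4.3 (Any active strategy).** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $w_m\sim\mathcal N(0,I_r)$, $\sigma_Z=\sigma>0$ and $\epsilon\le\epsilon_0$. Suppose an algorithm uses $t$ columns and, for every $X$ with $\sigma_r(X)^2\ge\lambda$, achieves $\sin\theta(U,\hat X)\le\epsilon$ with probability at least $9/10$. Then $t\ge ct_*$.*

**Corollary 4.4.** *In this setting the minimax number of columns is $t_*$, up to a power of $\log N$, if any one of the following holds:*

1. *$k\ge(1+c)r$ for a fixed $c>0$;*
2. *$\epsilon\le r^{-17}$;*
3. *$\xi\le r^{-34}$.*

*For all $N,r,k,\sigma,\lambda$, it is $t_*$ up to an absolute constant once $\epsilon$ is small enough.*

**Limitations.** If all three conditions fail, our bounds differ by up to $\rho^4\log^4N$, and we do not determine the rate. The lower bound is a worst case over $X$ and uses ill-conditioned matrices, so well-conditioned ones may be easier when $k-r\ll r$.

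## 5 Ideas of the Proof

Alternating minimization fits each column with the current estimate of $X$. Errors in the strong directions then act as noise on the weak ones, which brings in the condition number. We instead keep a set of rows fixed for a block of columns and run PCA on it. Each block gives linear relations among its rows, with an error that does not depend on $\sigma_1(X)$.

A common anchor lets us glue these relations together, but the noise in the anchor then enters every relation. This costs powers of $\rho$. Under volume sampling the relations are instead isotropic in $V^\perp$. A second determinant identity shows that they are not concentrated on badly conditioned sets. These two facts give the terms $\xi$ and $\xi^2$.

For the lower bound, we make $r-1$ directions so strong that cancelling them uses up $r-1$ observations in each column. If these directions are unknown, they also hide the last direction until about $Nr/h$ columns have been seen.

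## 6 Conclusion

We determined the number of columns needed for column space recovery with active sampling, up to logarithms, at every noise level when $k\ge(1+c)r$. At high accuracy we determined it up to a constant for every $k>r$. The remaining case has $k-r=o(r)$, with neither the noise nor the target error polynomially small in $r$.

## References

[1] C. Kim, M. Bayati. Recommendation on a budget: column space recovery from partially observed entries with random or active sampling. AISTATS, 2020.

[2] K. Lounici. High-dimensional covariance matrix estimation with missing observations. Bernoulli, 2014.

[3] A. Gonen, D. Rosenbaum, Y. Eldar, S. Shalev-Shwartz. Subspace learning with partial information. JMLR, 2016.

[4] C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices. Annals of Statistics, 2021.

[5] S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. ICML, 2023.

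[6] H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.

[7] A. Krishnamurthy, A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.

[8] A. Bhargava, R. Ganti, R. Nowak. Active positive semidefinite matrix completion. AISTATS, 2017.

[9] A. Saad-Falcon, B. Ancelin, J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882.

[10] D. Pimentel-Alarcón, N. Boston, R. Nowak. Deterministic conditions for subspace identifiability from incomplete sampling. ISIT, 2015.

[11] K. Srivastava, D. Pimentel-Alarcón. A perturbation bound on the subspace estimator from canonical projections. arXiv:2206.14278.

[12] H. Avron, C. Boutsidis. Faster subset selection for matrices and applications. SIAM J. Matrix Anal. Appl., 2013.

[13] M. Dereziński, M. Warmuth. Reverse iterative volume sampling for linear regression. JMLR, 2018.

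[14] A. Bhaskara, A. Karbasi, S. Lattanzi, M. Zadimoghaddam. Online MAP inference of determinantal point processes. NeurIPS, 2020.

[15] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[16] A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. SIAM J. Matrix Anal. Appl., 2010.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[19] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Adv. Adapt. Data Anal., 2011.

[20] P.-Å. Wedin. Perturbation theory for pseudo-inverses. BIT, 1973.

## A Main Proofs

### A.1 PCA on One Query

Write the data of a query as $X_SW^T+Z$, with $W\in\mathbb R^{n\times r}$. Let $W_\perp$ be an orthonormal basis of $\mathrm{col}(W)^\perp$, and define
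$$\Omega=\frac{W^TW}n,\quad B=X_S\Omega^{1/2},\quad G=\frac{ZW\Omega^{-1/2}}n,\quad Z'=ZW_\perp,\quad F=\frac{Z'Z'^T}n-\alpha I,$$
where $\alpha=\sigma_Z^2(n-r)/n$. Then
$$\hat\Sigma=(B+G)(B+G)^T+F+\alpha I. \tag{1}$$
Given $W$, the matrices $G$ and $Z'$ are independent. Their entries are independent centered Gaussians with variances $\sigma_Z^2/n$ and $\sigma_Z^2$ respectively.

Call a query of length $n\ge n(\mu,\zeta)$ *regular* if
$$\tfrac12I\preceq\Omega\preceq CI,\qquad \|G\|\le\zeta\sqrt\mu,\qquad \|F\|\le\zeta\mu,$$
and $\|Z'^Tf\|\le3\sigma\sqrt n\|f\|$ for all $f\in\mathrm{col}(X_S)$. By Fact C.1, this has probability at least $1-e^{-C'\ell}$ given the past, where $C'$ can be made as large as needed by increasing $C_0$.

The lemmas below show that, as long as queries are regular, each algorithm uses at most $CN^3\ell^2$ blocks of columns. So with probability at least $1-\delta/4$, all queries are regular and all reserved blocks have $\Omega\succeq I/2$. The conclusions below hold outside this common failure event.

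**Lemma A.1.** *Consider a regular query.*

*(a) If $|S|>r$, $\mu=\tau$ and $\zeta\le1/4$, then $C_1^{-1}\Gamma_{SS}\preceq\hat\Gamma\preceq C_1\Gamma_{SS}$ and $\|\hat PX_S\|^2\le C_1^2\tau$. In particular, $\hat v$ and $v$ agree within a factor $C_1$.*

*(b) Suppose $\sigma_r(X_S)^2\ge\mu$ and $\zeta\le c$. Let $P^0=I_S-X_SX_S^+$. Then*
$$\|\hat P-P^0\|\le C\zeta,\qquad \|\hat PX_S\|\le C\zeta\sqrt\mu,\qquad \|\hat PX_S+P^0\Xi\|\le C\zeta^2\sqrt\mu,$$
*where $\Xi=G\Omega^{-1/2}+n^{-1}Z'Z'^T(X_S^+)^T\Omega^{-1}$.*

*Proof.* Put $\tilde B=B+G$.

(a) The matrix $\tilde B\tilde B^T$ is singular, so $|\lambda_{\min}(\hat\Sigma)-\alpha|\le\|F\|$ by (1). Hence $\frac\tau2I\preceq\hat\Gamma-\tilde B\tilde B^T\preceq\frac{3\tau}2I$. The comparison of $\hat\Gamma$ with $\Gamma_{SS}$ now follows from
$$\tfrac12BB^T-GG^T\preceq\tilde B\tilde B^T\preceq2BB^T+2GG^T .$$
It passes to principal submatrices and to Schur complements. Eigenvalue $r+1$ of $\Gamma_{SS}$ equals $\tau$, so $\hat P\Gamma_{SS}\hat P\preceq C_1\hat P\hat\Gamma\hat P\preceq C_1^2\tau I$.

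(b) We have $\sigma_r(\tilde B)\ge\sqrt\mu/2$. The matrix $M=\tilde B\tilde B^T+F$ commutes with $\hat P$, and $\|\hat PM\|\le\|F\|$ by Weyl's inequality. Since $\tilde B=(M-F)(\tilde B^+)^T$,
$$\hat P\tilde B=(\hat PM)\,\hat P(\tilde B^+)^T-\hat PF(\tilde B^+)^T. \tag{2}$$
Thus $\|\hat P\tilde B\|\le4\zeta\sqrt\mu$ and $\|\hat PB\|\le5\zeta\sqrt\mu$. This gives the second claim, and the first follows from $\|\hat P-P^0\|=\|\hat PBB^+\|$.

Next, $\hat P(\tilde B^+)^T=\hat P\tilde B(\tilde B^T\tilde B)^{-1}$ has norm at most $C\zeta/\sqrt\mu$. So the first term of (2) has norm at most $C\zeta^2\sqrt\mu$. By Fact C.5, $\|\tilde B^+-B^+\|\le C\zeta/\sqrt\mu$. Therefore
$$\|\hat PB+P^0G+P^0F(B^+)^T\|\le C\zeta^2\sqrt\mu .$$
Multiply on the right by $\Omega^{-1/2}$, and use $(B^+)^T=(X_S^+)^T\Omega^{-1/2}$ and $P^0(X_S^+)^T=0$. ∎

### A.2 Initialization

**Lemma A.2.** *SEARCH stops within $C\rho\ell$ passes at an anchor of level $\Lambda_0$. The set $T$ in Algorithm 2 satisfies $|T|\le Ck\ell$ and $x_i^TM_T^{-1}x_i\le\Lambda_0$ for all $i$.*

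*Proof.* By Lemma A.1(a), an added row has $v>e\varrho$ and a rejected row has $v\le\Lambda_0$. Before a deletion, $|A|\ge r+b+1$ and
$$\sum_{j\in A}\frac1{v(j|A\setminus j)}=\tau\,\mathrm{tr}\,\Gamma_{AA}^{-1}\ge|A|-r .$$
So some $j$ has $v(j|A\setminus j)\le(r+b+1)/(b+1)\le4\rho$, and the deleted row has $v\le\varrho$. Put $\gamma=\log\varrho$. The potential $\log\det M_A-\gamma|A|$ rises by at least 1 at each addition and does not fall at a deletion.

Let $a_j$ be the number of additions in pass $j$, and let $A_j$ be the set at its end. Let $T_j$ be the union of the sets $A$ during the pass. A row outside $T_j$ was rejected against a subset of $T_j$, so it has $x_i^TM_{T_j}^{-1}x_i\le\Lambda_0$. For a row in $T_j$ this quantity is at most 1. In a pass without pruning, $T_j=A_j$, so the final set is an anchor of level $\Lambda_0$.

To count passes, note first that $M_{[N]}\preceq(1+N\Lambda_0)M_{T_j}$. Next, restore the rows of $T_j\setminus A_j$ to $A_j$ in reverse order of their last deletion. Each is restored to a superset of the set that it left, so it multiplies the determinant by at most $\varrho$. There are at most $a_j+b$ such rows. Hence
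$$\log\det M_{[N]}-\log\det M_{A_j}\le r\log(1+N\Lambda_0)+\gamma(a_j+b).$$
Let $u_j$ be the number of additions after pass $j$. The potential gives
$$u_j\le\gamma a_j+D,\qquad D=r\log(1+N\Lambda_0)+2b\gamma\le Ck\ell .$$
Since $a_1\le N$ and $a_j=u_{j-1}-u_j$, we obtain
$$u_1-D\le\gamma N,\qquad u_j-D\le\frac\gamma{1+\gamma}(u_{j-1}-D).$$
Thus $u_{j_0}\le D+1$ for some $j_0\le C\gamma\ell\le C\min(\rho\ell,\ell^2)$. Every later pass has $|T_j|\le k+D+1$, and a final pass has $|T_j|\le k$. This proves the claim about $T$.

Consecutive prunings are separated by $b+1$ additions. So at most $2+(D+1)/(b+1)\le C\rho\ell$ passes follow pass $j_0$. ∎

**Lemma A.3.** *COMPRESS makes at most $\lceil10s/h\rceil$ queries and returns $A$ with $M_T\preceq Cs^9M_A$. Consequently, the set $A$ in Algorithm 2 is an anchor of level $C(k\ell)^{10}$.*

*Proof.* At an update of $Q$, every unit vector $a$ supported on $S$ satisfies
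$$a^T(Q+s^{-4}I)^{-1}a\ge\tfrac12s^4\|E^Ta\|^2\ge\tfrac12s^2 .$$
As $\hat P$ has rank $h$, the update multiplies $\det(I+s^4Q)$ by at least $(1+s^2/2)^h\ge s^h$. After $\lceil10s/h\rceil\le10s$ updates, this determinant would be at least $s^{10s}$ and at most $(1+10s^5)^s$. That is impossible for $s\ge2$.

At termination, Lemma A.1(a) gives
$$\|(I-EE^T)X_T\|^2\le s^4\|X_T^TQX_T\|\le Cs^5\tau .$$
Applying the same lemma to the last query gives $\|\hat PEE^TX_T\|^2\le Cs^5\tau$. The matrix $\hat PE$ has rank $h$, and its nonzero singular values are at least $1/s$. Hence $V$ has $r$ columns and $\|(I-VV^T)X_T\|\le Cs^{7/2}\sqrt\tau$. Since $\sigma_{\min}(V_A)\ge1/s$, every unit $g$ satisfies
$$\|X_Tg\|\le s\|X_Ag\|+Cs^{9/2}\sqrt\tau .$$
This proves $M_T\preceq Cs^9M_A$. The last claim follows from Lemma A.2. ∎

### A.3 Gluing

**Lemma A.4.** *Let $A$ be an anchor of level $\Lambda$, and let $\zeta\le c\beta^{-1/2}$. Except with probability $\delta/4$, GLUE returns a basis of $\mathrm{col}(U+\Delta)$, where $\|\Delta\|\le C\zeta$ and every row of $\Delta$ has norm at most $C\zeta\sqrt p$.*

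*Proof.* Let $\omega=C\Lambda\ell$ and $\bar M=\frac mNX^TX+\omega M_A$. We claim that, except with probability $\delta/4$, every batch satisfies
$$\tfrac12\bar M\preceq X_{R_j}^TX_{R_j}+\omega M_A\preceq\tfrac32\bar M. \tag{3}$$
If $m\le\omega/(2\Lambda)$, this follows from $x_ix_i^T\preceq\Lambda M_A$. Otherwise apply Fact C.2 to the matrices $\bar M^{-1/2}(x_ix_i^T+\omega M_A/m)\bar M^{-1/2}$, whose norms are at most $3\Lambda/\omega$.

For $b\ge1$, applying (3) to $R_1$ and $R_j$ gives
$$pX^TX\preceq\beta M_{A'},\qquad X_{S_j}^TX_{S_j}\preceq\beta M_{A'} .$$
For $b=0$ we have $h\le3$, and both inequalities follow directly from the definition of an anchor. Since $\beta\tau=\lambda p/2$, the first gives $X_{A'}^TX_{A'}\succeq\tau I$. The second then gives $X_{S_j}^TX_{S_j}\preceq2\beta X_{A'}^TX_{A'}$. In particular, Lemma A.1(b) applies to every query, with $\mu=\tau$.

A unit vector in $\mathrm{col}(\hat U_j)$ is within $C\zeta$ of some $X_{S_j}g$ of norm at least $1/2$. Moreover,
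$$\|\Phi^TX_{A'}g\|\ge\tfrac12\|X_{A'}g\|\ge\frac1{4\sqrt{2\beta}} .$$
By the condition on $\zeta$, the matrix $B_j$ is therefore defined, and $\|B_j\|\le C\sqrt\beta$.

Let $E_j=\hat P_jU_{S_j}$, so that $\|E_j\|\le C\zeta\sqrt{\tau/\lambda}$. The columns of $U_{S_j}-E_j$ lie in $\mathrm{col}(\hat U_j)$, which gives
$$B_j\Phi^TU_{A'}-U_{S_j}=B_j\Phi^T(E_j)_{A'}-E_j .$$
The right side has norm at most $C\zeta\sqrt{\beta\tau/\lambda}\le C\zeta\sqrt p$. Thus $\Delta=\hat B\Phi^TU_{A'}-U$ consists of at most $C/p$ blocks of rows, each of norm at most $C\zeta\sqrt p$. Both bounds on $\Delta$ follow. Finally, $U+\Delta$ has rank $r$, so its column space is $\mathrm{col}(\hat B)$. ∎

### A.4 Refinement

**Lemma A.5.** *Let $V\in\mathbb R^{N\times r}$ be orthonormal and $\Pi=I-VV^T$. Draw a set $S$ of size $k$ with probability proportional to $\det(V_S^TV_S)$, and define $P_S$ and $H_S$ as in REFINE. Then $\mathbb EP_S=\frac h{N-r}\Pi$. For unit vectors $a\perp V$ and $g\in\mathbb R^r$,*
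$$\mathbb E\left[\|P_Sa\|^2\,g^TH_Sg+(g^TV_S^+a_S)^2\right]\le1. \tag{4}$$

*Proof.* For any $a\in\mathbb R^N$, the Gram determinant of $[V\ a]_S$ is $\det(V_S^TV_S)\|P_Sa\|^2$. By Fact C.4,
$$\mathbb E\|P_Sa\|^2=\binom{N-r-1}{h-1}\binom{N-r}h^{-1}\|\Pi a\|^2,$$
which is the first claim.

For (4), let $V'$ be $V$ times an orthonormal basis of $g^\perp$, and suppose $V_S$ has rank $r$. The squared distance from $V_Sg$ to $\mathrm{col}(V'_S)$ is $1/(g^TH_Sg)$. So $V'_S$ has Gram determinant $\det(V_S^TV_S)\,g^TH_Sg$. The squared distance from $a_S$ to $\mathrm{col}(V'_S)$ is
$$\|P_Sa\|^2+\frac{(g^TV_S^+a_S)^2}{g^TH_Sg}.$$
Thus the Gram determinant of $[V'\ a]_S$ is $\det(V_S^TV_S)$ times the expression inside (4). Both $[V'\ a]$ and $V$ have $r$ orthonormal columns, so their Gram determinants have the same sum over $S$, by Fact C.4. Dropping the sets where $V_S$ is singular gives (4). ∎

**Lemma A.6.** *Suppose $\mathrm{col}(V)=\mathrm{col}(U+\Delta)$, where $\|\Delta\|\le1/2$ and $\|\Delta_S\|\le c\sqrt{p/r}$ for all $|S|\le k$. Except with probability $\delta/2$, REFINE returns $\hat X$ with $\sin\theta(U,\hat X)\le\epsilon$.*

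*Proof.* Write $V=(U+\Delta)J$, where the singular values of $J$ lie in $[1/2,2]$. Put $\tilde U=UJ=X\Psi$, so that $\|\Psi\|\le2/\sqrt\lambda$. All sums below run over kept sets.

**Step 1: each kept set.** Such a set $S$ has $\|V_S^+\|^2\le2r/p$ and $\|(V-\tilde U)_S\|\le2c\sqrt{p/r}$. Hence
$$\tilde U_S^T\tilde U_S\succeq\tfrac14V_S^TV_S,\qquad \sigma_r(X_S)^2\ge\mu:=\frac{\lambda p}{32r}. \tag{5}$$
So Lemma A.1(b) applies with $\zeta=c\sqrt\epsilon$. It gives $\|\hat P_jV\|\le c'\sqrt{p/r}$, where $c'$ can be made as small as we like. In turn, $\|\hat P_j-P_j\|=\|\hat P_jV_{S_j}V_{S_j}^+\|\le1/2$.

**Step 2: the design.** Summing (4) over an orthonormal basis of vectors $g$ gives
$$\mathbb E\big[\|P_Sa\|^2\,\mathrm{tr}H_S+\|V_S^+a_S\|^2\big]\le r .$$
Therefore the discarded sets contribute at most $p/2$ to $\mathbb E\|P_Sa\|^2$, which lies in $[p,2p]$. Since $Lp\ge C\ell$, Fact C.2 gives, except with probability $\delta/8$,
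$$\frac{Lp}4\Pi\preceq\sum_jP_j\preceq CLp\,\Pi,\qquad \sum_j\|V_{S_j}^+a_{S_j}\|^2\le CLr\quad\text{for all unit }a\perp V. \tag{6}$$
For the last bound we used that each summand, as a quadratic form, has norm at most $2r/p$.

Let $\mathcal G$ be a $1/4$-net of the unit sphere of $\mathbb R^r$, with at most $9^r$ points. Condition on the weights $W$ of all $L$ blocks, which are independent of the sets. For $g\in\mathcal G$, put $g_j=\lambda\Psi^T\Omega_j^{-1}\Psi g$, so that $\|g_j\|\le8$. The matrices $(g_j^TH_jg_j)P_j$, set to zero for discarded sets, are independent. They have norm at most $Cr/p$, and mean at most $CI$ by (4). By Fact C.2, except with probability $\delta/8$,
$$\Big\|\sum_j(g_j^TH_jg_j)P_j\Big\|\le C\Big(L+\frac{r(r+\ell)}p\Big)\quad\text{for all }g\in\mathcal G. \tag{7}$$

**Step 3: the kernel.** For unit $a\perp V$, write $a_{S_j}=P_ja+V_{S_j}V_{S_j}^+a_{S_j}$. Step 1, (6) and the Cauchy–Schwarz inequality give
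$$a^T\mathcal Aa\ge\frac14\sum_j\|P_ja\|^2-c'\sqrt{\frac pr}\sqrt{CLp}\sqrt{CLr}\ge\frac{Lp}{32}.$$
The range of $\mathcal A$ lies in $V^\perp$. So $\mathcal A$ has rank exactly $N-r$, and its nonzero singular values are at least $Lp/32$. Consequently,
$$\sin\theta(U,\hat X)\le\frac{64}{Lp}\|\mathcal A\tilde U\|. \tag{8}$$

**Step 4: the error.** By Lemma A.1(b),
$$\mathcal A\tilde U=-\mathcal Z+\sum_jP_jD_j,\qquad \mathcal Z=\sum_jP_jP_j^0\,\Xi_j\Psi,\qquad \|D_j\|\le C\zeta^2\sqrt p .$$
By (6) and Cauchy–Schwarz, $\|\sum_jP_jD_j\|\le CLp\zeta^2$. This contributes at most $\epsilon/2$ to (8).

Now condition on the sets, the weights and the matrices $(I-P_j^0)Z_j'$. The matrices $P_j^0G_j$ and $P_j^0Z_j'$ remain independent Gaussians. For $g\in\mathcal G$,
$$P_j^0\Xi_j\Psi g=P_j^0G_j\Omega_j^{-1/2}\Psi g+\frac1n(P_j^0Z_j')\,Z_j'^Tf_j,\qquad f_j=\frac1\lambda(\tilde U_{S_j}^+)^Tg_j .$$
As $f_j\in\mathrm{col}(X_{S_j})$, the vector $Z_j'^Tf_j$ is fixed by the conditioning. So are the parts of regularity that bound this vector and $\Omega_j$. By (5), $\|f_j\|^2\le4g_j^TH_jg_j/\lambda^2$. Hence the displayed vector is a centered Gaussian with covariance at most
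$$\frac Cn\big(\nu+\nu^2g_j^TH_jg_j\big)I .$$
Recall that $\nu=p\xi$. By (6) and (7), for every unit $a\in\mathbb R^N$, the Gaussian $a^T\mathcal Zg$ has variance at most
$$\frac{Cp^2}n\Big(L\xi+L\xi^2+\frac{r(r+\ell)}p\xi^2\Big)\le\frac{Cp^2L(\xi+\xi^2)}n .$$
The last step uses $Lp\ge r(r+\ell)\min(1,\xi)$. Take a union bound over $\mathcal G$ and a $1/4$-net for $a$. Except with probability $\delta/4$,
$$\frac{\|\mathcal Z\|}{Lp}\le C\sqrt{\frac{(N+\ell)(\xi+\xi^2)}{Ln}} .$$
By the choice of $n$, this contributes at most $\epsilon/2$ to (8). ∎

### A.5 Proof of Main Results

A pass of SEARCH and a call to GLUE each make at most $CN/h$ queries. Also $\sigma^2/\tau=2\beta\xi$, so
$$n(\tau,\zeta)\le C\big(r\ell+k\ell\zeta^{-2}(\beta\xi+\beta^2\xi^2)\big). \tag{9}$$

*Proof of Theorem 4.1.* Lemmas A.2 and A.4 give $\sin\theta(U,\hat X)\le\|\Delta\|\le\epsilon$. Here $\beta\le C\rho\ell$. SEARCH makes at most $C\rho\ell$ passes with $\zeta=1/4$, and GLUE has $\zeta^{-2}\le C(\rho\ell+\epsilon^{-2})$. Summing (9) over the queries gives the stated bound. ∎

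*Proof of Theorem 4.2.* Here $kr\le\beta\le C(k\ell)^{11}$. By Lemmas A.2–A.4, every $|S|\le k$ has $\|\Delta_S\|\le C\zeta\sqrt{kp}$, where $\zeta=c\beta^{-1/2}$. So Lemma A.6 applies and gives the accuracy. The failure probabilities sum to at most $\delta$.

By (9), SEARCH, COMPRESS and GLUE together use at most
$$C\ell^3Nr/h+C(k\ell)^{34}N(\xi+\xi^2)$$
columns. Since $L\le Cr^2\ell N/h$, REFINE uses
$$Ln\le C\ell^2\frac{Nr}h+C(k\ell)^5\frac{N(\xi+\xi^2)}\epsilon+C\frac{(N+\ell)(\xi+\xi^2)}{\epsilon^2}$$
columns. Finally, $(k\ell)^5/\epsilon\le(k\ell)^{10}+\epsilon^{-2}$. ∎

*Proof of Corollary 4.4.* The lower bound is Theorem 4.3. Case 1 follows from Theorem 4.1. In the other cases we may therefore assume $k<2r$. The last term of Theorem 4.2 is then at most $C\ell^{34}N(\xi+\xi^2)/\epsilon^2$ in case 2, and at most $C\ell^{34}Nr/h$ in case 3. For the final claim, the first term of Theorem 4.2 dominates as $\epsilon\to0$, and $\ell\le CN$ when $\delta=1/10$. ∎

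## B Proof of the Lower Bound

Theorem 4.3 follows from the next two lemmas, both under its hypotheses. We may assume that exactly $k$ entries of each column are observed. When $r=1$, the matrices $X_1$ and $W_1$ below are empty.

**Lemma B.1.** $t\ge cN(\xi+\xi^2)/\epsilon^2$.

*Proof.* Let $d=N-r+1\ge\max(2,N/2)$. Apply the Varshamov–Gilbert bound to $\lfloor d/2\rfloor$ coordinate pairs, each filled with $\pm(1,-1)$. This gives a family $\mathcal F\subset\{-1,0,1\}^d$ of size at least $\max(2,e^{cd})$. Its members have sum zero, equal norms, and pairwise squared distances at least $cd$.

Put $\gamma=C\epsilon\le1/2$. For $s\in\mathcal F\cup\{0\}$, let $u_s=\sqrt{2\lambda/d}\,(\mathbf 1+\gamma s)$, placed on the last $d$ coordinates. For large $C$, the vectors $u_s$ with $s\in\mathcal F$ make pairwise angles whose sines exceed $3\epsilon$.

Let $X_1\in\mathbb R^{N\times(r-1)}$ have rows $\eta^i(1,i,\dots,i^{r-2})$, and set $X^{(s)}=[aX_1\ \ u_s]$. We let $a\to\infty$ and then $\eta\to0$. For a set $S$, let $A$ consist of its $r-1$ smallest elements. Then $(X_1)_{S\setminus A}(X_1)_A^{-1}\to0$, so $\mathrm{col}((X_1)_S)\to\mathbb R^A$. Taking $S=[N]$ shows that eventually $\sigma_r(X^{(s)})^2\ge\lambda$, and the column spaces for $s\in\mathcal F$ are more than $2\epsilon$ apart.

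Fix $|S|=k$, and consider the Kullback–Leibler divergence between the laws of $y_S$ under $s$ and under $0$. It is unchanged if we divide the component in $\mathrm{col}((X_1)_S)$ by $a$. After this rescaling, both covariance matrices tend to block diagonal matrices with the same first block. So the iterated limit of the divergence is
$$\mathrm{KL}\big(\mathcal N(0,\sigma^2I+vv^T)\,\big\|\,\mathcal N(0,\sigma^2I+v_0v_0^T)\big),$$
where $v$ and $v_0$ are the restrictions of $u_s$ and $u_0$ to the $h+1$ rows of $S\setminus A$.

We have $\|v-v_0\|\le\gamma\|v_0\|$ and $q:=\|v_0\|^2/\sigma^2\le8/\xi$. Revealing the scalar weight bounds the divergence by $\gamma^2q/2$. If $q\le1$, we use the Gaussian formula and the inequality $x-\log(1+x)\le x^2$ for $x\ge-1/2$. These bound the divergence by $\|vv^T-v_0v_0^T\|_F^2/\sigma^4\le C\gamma^2q^2$. In either case it is at most $C\gamma^2/(\xi+\xi^2)$.

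There are finitely many pairs $(S,s)$, so we can fix $\eta$ and $a$ for which twice this bound holds for all of them. By the chain rule, the mutual information between a uniform $s\in\mathcal F$ and the transcript is at most $Ct\gamma^2/(\xi+\xi^2)$. The algorithm identifies $s$ with probability at least $9/10$. By Fano's inequality, the mutual information is at least $0.9\log|\mathcal F|-0.33\ge0.4\log|\mathcal F|\ge cN$. ∎

**Lemma B.2.** $t>Nr/(4(h+1))$.

*Proof.* Suppose not. Take $X=[aX_1\ \ a_0u]$, where $X_1\in\mathbb R^{N\times(r-1)}$ and $u\in\mathbb R^N$ are standard Gaussian. Fix $a_0$ so that $\sigma_r(X)^2\ge\lambda$ with probability at least $0.9$ for all $a\ge a_0$. Then
$$\Pr\big[\mathrm{dist}(u,\mathrm{col}\hat X)\le\epsilon\|u\|\big]\ge0.8. \tag{10}$$
Write the $t\times r$ weight matrix as $[W_1\ w]$, with columns $w^1,\dots,w^r=w$.

**Step 1: a hidden subspace.** Fix a pattern $\mathcal O\subset[N]\times[t]$ with $k$ entries per column. Put $\vartheta=(X_1,W_1)$ and $f(\vartheta)=(X_1W_1^T)_{\mathcal O}$, and define
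$$\mathcal H=\{v\in\mathbb R^N:(vw^T)_{\mathcal O}\in\mathrm{range}(Df_\vartheta)\}.$$
We claim that $\dim\mathcal H\ge3N/4$ almost surely.

Let $\mathcal K_0$ be the space of matrices $\omega$ supported on $\mathcal O$ with $X_1^T\omega=0$. Almost surely it has dimension $t(h+1)$. Define
$$\mathcal K_i=\{\omega\in\mathcal K_{i-1}:\omega w^i=0\},\qquad d_i=\dim(\mathcal K_{i-1}w^i)=\dim\mathcal K_{i-1}-\dim\mathcal K_i .$$
Each $d_i$ is almost surely constant, being a difference of ranks of polynomial matrices. Since $\mathcal K_i\subset\mathcal K_{i-1}$, and $w^i,w^{i+1}$ are exchangeable given $\mathcal K_{i-1}$, we have $d_{i+1}\le d_i$. Thus $d_r\le t(h+1)/r\le N/4$. The orthogonal complement of $\mathrm{range}(Df_\vartheta)$ is $\mathcal K_{r-1}$. So $\mathcal H=(\mathcal K_{r-1}w)^\perp$, which proves the claim.

**Step 2: resampling.** Let $\bar u$ be an independent copy of $u$. Put $v=P_{\mathcal H}(\bar u-u)$ and $\chi=(Df_\vartheta)^+(vw^T)_{\mathcal O}$. Consider the map that fixes $w$ and sends
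$$(\vartheta,u,\bar u,Z_{\mathcal O})\mapsto\Big(\vartheta-\frac{a_0}a\chi,\ \ u+v,\ \ \bar u-v,\ \ Z_{\mathcal O}-\frac{a_0^2}af(\chi)\Big).$$
Because $f$ is a homogeneous quadratic, this map leaves $Y_{\mathcal O}=af(\vartheta)+a_0(uw^T)_{\mathcal O}+Z_{\mathcal O}$ unchanged.

The map is smooth on the open set of full measure where the relevant ranks take their generic values. As $a\to\infty$, it converges there, locally in $C^1$, to the map that exchanges $P_{\mathcal H}u$ and $P_{\mathcal H}\bar u$. That limit is a smooth involution and preserves the Gaussian law. By change of variables on compact subsets, the image of the Gaussian law therefore converges to the Gaussian law in total variation.

The event that the algorithm samples $\mathcal O$, and its output on that event, depend only on $Y_{\mathcal O}$ and its own randomness. Write $u'=u+v$. We obtain
$$\Pr\big[\mathcal O\text{ sampled},\ \mathrm{dist}(u,\mathrm{col}\hat X)\le\epsilon\|u\|\big]=\Pr\big[\mathcal O\text{ sampled},\ \mathrm{dist}(u',\mathrm{col}\hat X)\le\epsilon\|u'\|\big]+o(1).$$
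Sum over the finitely many patterns. Then (10) holds, up to $o(1)$, with $u'$ in place of $u$, where $\mathcal H$ is now defined by the sampled pattern.

**Step 3: the contradiction.** The vector $\bar u$ is independent of $(\mathcal H,\hat X)$. The space $\mathcal H\cap\hat X^\perp$ has dimension $D\ge3N/4-r\ge N/4$. The projections of $u'$ and $\bar u$ on this space agree. So $\mathrm{dist}(u',\mathrm{col}\hat X)^2$ is at least a variable that is conditionally $\chi^2_D$.

By Markov's inequality, $\|u'\|^2\le\|u\|^2+\|\bar u\|^2\le20N$ with probability at least $0.9$. For small $\epsilon_0$,
$$\Pr[\chi_D^2\le80\epsilon^2D]\le(80e\epsilon^2)^{D/2}\le0.1 .$$
The probability in (10) is therefore at most $0.2+o(1)$, a contradiction. ∎

## C Concentration Inequalities and Matrix Facts

**Fact C.1** ([17], Theorem 5.39 and its proof, and Corollary 5.35). Let $W\in\mathbb R^{n\times d}$ have independent rows whose unit marginals have $\psi_2$ norm at most $K$. With probability at least $1-2e^{-u}$,
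$$\|W^TW-\mathbb EW^TW\|\le CK^2\big(\sqrt{n(d+u)}+d+u\big).$$
With the same probability, an $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+\sqrt{2u}$.

**Fact C.2** (Matrix Chernoff [18, 19]). Let $M$ be a sum of $d\times d$ positive semidefinite matrices of norm at most $R$. Suppose they are independent, or sampled uniformly without replacement from a finite family. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EM$. Then
$$\Pr[\lambda_{\min}(M)\le\mu_-/2]\le de^{-c\mu_-/R},\qquad \Pr[\|M\|\ge3\mu_+/2]\le de^{-c\mu_+/R}.$$
Also, $\|M\|\le C(\mu_++R(u+\log d))$ with probability at least $1-e^{-u}$.

**Fact C.3** ([12]). Given an orthonormal $E\in\mathbb R^{s\times j}$, one can find in polynomial time $j$ rows $S$ with $\sigma_{\min}(E_S)^2\ge1/(j(s-j+1))\ge s^{-2}$.

**Fact C.4** (Cauchy–Binet; see [13]). For $B\in\mathbb R^{N\times j}$ and $k\ge j$,
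$$\sum_{|S|=k}\det(B_S^TB_S)=\binom{N-j}{k-j}\det(B^TB).$$
If $B$ has rank $j$, a set can be drawn with probability proportional to $\det(B_S^TB_S)$ in polynomial time.

**Fact C.5.** Matrices of equal rank satisfy $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ [20]. Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|P(I-P')\|$.
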